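# Compressed Sensing: How Small Entries Determine the Size of the Branch-and-Bound Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Johnson solve compressed sensing to certifiable optimality by adding a ridge term with parameter $\gamma$ and running branch-and-bound on the perspective relaxation. We ask how large the smallest certifying tree is when the signal itself is easy to find, and which $\gamma$ makes the tree smallest. For an $m\times n$ Gaussian matrix, we determine the logarithm of the tree size within a factor $O(\log n)$ for every $k$-sparse signal, through an explicit function of its small entries. For Gaussian amplitudes our bounds match up to constants. With $\kappa=k^3\log^2(n/m)/m^2\gtrsim\log n$, the best $\gamma$ and the best branching rule give $\exp(\Theta(\kappa\log(n/k)))$ leaves, while the smallest certificate made of arbitrary convex sets has $\exp(\Theta(\kappa))$ members. The latter is a lower bound for general disjunctions and for outer approximation. The lower bound on trees persists with semidefinite node bounds and with noise.

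## 1 Introduction

*Compressed Sensing* (CS) asks for a sparsest vector that agrees with $m<n$ linear measurements. Bertsimas and Johnson [1] study the regularized problem
$$
\min_{x\in\mathbb R^n}\ \|x\|_0+\frac1\gamma\|x\|_2^2\quad\text{s.t.}\quad\|Ax-b\|_2^2\le\epsilon. \tag{1}
$$
By the perspective reformulation [2], (1) amounts to minimizing over $z\in\{0,1\}^n$ the convex function
$$
h(z)=\inf\Big\{\sum_{i=1}^n\Big(z_i+\frac{x_i^2}{\gamma z_i}\Big):\ \|Ax-b\|_2^2\le\epsilon\Big\},\qquad z\in[0,1]^n.
$$
Here $0/0=0$, and $x^2/0=\infty$ for $x\ne0$. A branch-and-bound node fixes some coordinates of $z$. Its bound is the infimum of $h$ over the resulting face of the cube.

The algorithm of [1] often reaches its time limit on Gaussian data, and its authors point out that branch-and-bound tends to spend most of its effort on the proof of optimality. We study the length of the shortest such proof.

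Let $x^\star$ have exactly $k$ nonzero entries and put $f^\star=k+\|x^\star\|_2^2/\gamma$. Until Section 6.3 we take $b=Ax^\star$ and $\epsilon=0$. Call a convex subset of $[0,1]^n$ *pruned* if $h\ge f^\star$ on it, and define:

- $T(\gamma)$, the least number of leaves of a tree that branches on single variables and has only pruned leaves;
- $N(\gamma)$, the least number of pruned convex sets that cover $\{0,1\}^n$.

Both are infinite if $x^\star$ is not optimal for (1), and $N\le T$.

The leaves of a tree that uses arbitrary disjunctions on $z$ form a convex cover. So do the cuts of an outer approximation method such as that of [3], since each affine minorant of $h$ prunes a halfspace. A feasibility cut of [1] prunes a face. Thus $N$ bounds the work of all these methods from below, even if their master problems are solved for free.

### 1.1 Contributions and Structure

The matrix $A$ has independent $\mathcal N(0,1/m)$ entries. For a large absolute constant $C_0$, we assume throughout that
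$$
n\ge C_0m,\qquad \rho^2\ge C_0k,\qquad\text{where } L=\log(n/m),\quad \rho=\sqrt{m/L}. \tag{2}
$$
In this regime basis pursuit recovers every $k$-sparse signal. Our results hold on a single event of probability at least $1-Ce^{-cm}$, simultaneously for all signals and all $\gamma$. Put $\gamma^\star=16\|x^\star\|_2^2/\rho^2$.

Our first contribution concerns arbitrary signals. Let $a_1\le\dots\le a_k$ be the nonzero magnitudes of $x^\star/\sqrt\gamma$, and set
$$
t_i=(1-a_i)_+,\qquad g_i=\sum_{j\le i}t_j^2,\qquad H=\max_{i\le k}\ \min\Big\{g_i,\Big(\frac{g_i}{\rho a_i}\Big)^2\Big\}. \tag{3}
$$
For every $\gamma\ge\gamma^\star$ we prove
$$
cH-1\le\log T(\gamma)\le C(H+1)\log\frac n{H+1},\qquad \log N(\gamma)\ge\frac{cH}L .
$$
The lower bounds hold for all $\gamma>0$. The upper bound is achieved by a branching order read off the root solution.

Our second contribution closes the logarithmic gaps for Gaussian amplitudes, the signal model in the experiments of [1]. If $k^3L^2/m^2\ge C\log n$, then with probability close to one
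$$
\min_\gamma\log T(\gamma)\asymp\frac{k^3L^2}{m^2}\log\frac nk,\qquad \min_\gamma\log N(\gamma)\asymp\frac{k^3L^2}{m^2}, \tag{4}
$$
and $\gamma^\star$ attains both orders. For example, take $m\asymp kL$. A signal with entries $\pm1$ is then certified at the root. A signal with Gaussian entries on the same support needs $(n/k)^{\Omega(k)}$ leaves, whatever $\gamma$ and whatever the branching rule.

Third, the conclusion of [1] suggests semidefinite node bounds as a route to smaller trees. We show that the first-level relaxation computed there leaves the first order in (4) unchanged.

Section 2 discusses earlier work, and Section 3 develops two estimates on $h$. Sections 4 and 5 prove the lower and upper bounds. Section 6 evaluates them for specific signal models and treats noise.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $A_j$ for the $j$th column of $A$, and $z(R)=\sum_{j\in R}z_j$. The vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere. Positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise. The symbol $\asymp$ means equality up to such constants. We use the standard bound
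$$
\sum_{j\le s}\binom nj\le e^{x}(n/x)^s\qquad(0<x\le n). \tag{5}
$$

## 2 Literature Review

Two lines of work bear on our question: the strength of convex relaxations, and the size of enumeration trees.

### 2.1 Perspective and Semidefinite Relaxations

Pilanci, Wainwright and El Ghaoui [4] study exactness of the perspective relaxation for cardinality-constrained ridge regression. Their condition for Gaussian designs asks for at least of order $(\|x^\star\|^2/x_{\min}^2)\log n$ samples, which is $k^3\log n$ for Gaussian amplitudes. Stronger semidefinite relaxations appear in [5–8]. Cifuentes and Li [8] show that the gap of theirs tends to zero in a Gaussian model when $m\gg k^2\log n$. These results concern a single relaxation, without branching.

Bertsimas and Van Parys [3] observe experimentally that the running time of outer approximation drops abruptly as the sample size grows. Hazimeh, Mazumder and Saab [9] develop a large-scale perspective branch-and-bound solver. Neither work determines the size of a smallest certificate.

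### 2.2 Tree Size

Exponential lower bounds for variable branching go back to Jeroslow [10] and Chvátal [11]. Lower bounds for general disjunctions are due to Dadush and Tiwari [12], Dey, Dubey and Molinaro [13], and Gläser and Pfetsch [14], on constructed linear instances and their perturbations. Polynomial upper bounds are known for random binary programs with a fixed number of rows [15]. From [13] we take the idea that a leaf containing many binary points must contain a harmful convex combination of them.

### 2.3 Probabilistic Tools

Property (G1) below is a form of the Kashin–Garnaev–Gluskin theorem [16]. Lemma 3 is a weighted relative of the $\ell_1$ quotient property used by Wojtaszczyk [17]. Lemma 5 is a standard inequality of "level-one" type; see [18].

## 3 Formulation Properties

In this section we isolate the properties of $A$ that we need and derive two estimates on $h$.

### 3.1 Gaussian Matrices

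Let $\zeta$ be standard normal, and put $\tau=\mathbb P(\zeta\ge\sqrt L)$ and $M=\lfloor n\tau/12\rfloor$. Since $\tau\ge ce^{-L/2}/\sqrt L$, assumption (2) gives $M\ge m^{2/3}n^{1/3}$. For a unit vector $\omega$ and $\nu\perp\omega$, define
$$
\mathcal Q(\omega)=\{j:A_j^\top\omega\ge1/\rho\},\qquad \mathcal W(\omega,\nu)=\{j\in\mathcal Q(\omega):A_j^\top\nu\ge0\}.
$$

**Theorem 1.** *With probability at least $1-Ce^{-cm}$, the following hold for all $v\in\mathbb R^n$, all unit $\omega\in\mathbb R^m$ and all $\nu\perp\omega$.*

- **(G1)** $\|v\|_1\ge\frac\rho2(\|v\|-8\|Av\|)$.
- **(G2)** $\frac12\|v\|\le\|Av\|\le2\|v\|$ *if* $\|v\|_0\le6k$.
- **(G3)** $|\mathcal Q(\omega)|\le25M$ *and* $|\mathcal W(\omega,\nu)|\ge3M$.
- **(G4)** *At least $n/10$ indices satisfy* $A_j^\top\omega\ge1/\sqrt m$.

*Proof.* Gordon's theorem [19] states that a set $\mathcal K$ of unit vectors with Gaussian width $w$ satisfies $\sqrt m\inf_{\mathcal K}\|Av\|\ge\sqrt{m-1}-w-s$ with probability at least $1-e^{-s^2/2}$. Take $\mathcal K=\{v:\|v\|=1,\ \|v\|_1\le\rho/2\}$ and $\lambda=\sqrt{2L}$. As $\mathbb E(|\zeta|-\lambda)_+^2\le2e^{-L}/\lambda^3$,
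$$
w\le\lambda\rho/2+\sqrt{n\,\mathbb E(|\zeta|-\lambda)_+^2}\le\sqrt{m/2}+\sqrt{2m/\lambda^3}\le\tfrac34\sqrt m .
$$
With $s=\sqrt m/10$ we get $\|Av\|\ge1/8$ on $\mathcal K$, which implies (G1).

Property (G2) is a restricted isometry bound. It holds with probability $1-Ce^{-cm}$ when $m\ge Ck\log(en/k)$ [20], and this condition follows from (2).

Let $P$ be the law of a column and $P_n$ the empirical law of the columns. Intersections of two affine halfspaces cut out at most $\mathsf S=(2en/(m+1))^{2m+2}$ subsets of any $2n$ points. The relative Vapnik–Chervonenkis inequalities [21, Theorem 5.1] state that, with probability at least $1-2e^{-m}$, every such set $F$ satisfies
$$
P(F)-P_n(F)\le\eta\sqrt{P(F)},\qquad P_n(F)-P(F)\le\eta\sqrt{P_n(F)},
$$
where $\eta^2=4(\log\mathsf S+m+\log4)/n\le CLe^{-L}\le\tau/16$.

The set defining $\mathcal Q$ has probability $\tau$, so its empirical mass is at most $2\tau$. The set defining $\mathcal W$ has probability at least $\tau/2$, so its empirical mass is at least $\tau/4$. This proves (G3). Finally, (G4) follows from $\mathbb P(\zeta\ge1)>0.15$. ∎

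From now on we fix a matrix satisfying (G1)–(G4).

### 3.2 Two Estimates

Put $u=x^\star/\sqrt\gamma$ and $U=\|u\|$, so that $\gamma\ge\gamma^\star$ means $U\le\rho/4$. Relabel the coordinates so that $|u_i|=a_i$ for $i\le k$. We call the indices $j>k$ *decoys*. With $\varphi(z,y)=\sum_i(z_i+y_i^2/z_i)$, we have
$$
h(z)=\inf\{\varphi(z,y):Ay=Au\},\qquad f^\star=k+U^2 .
$$
The function $\psi(y)=\min_{0\le z\le1}(z+y^2/z)=1+y^2-(1-|y|)_+^2$ is the convex reverse Huber penalty [4, 5]. Thus a fractional $z_i$ saves $t_i^2$ on coordinate $i$. Our two estimates show that moving away from $u$ by a vector $v$ costs about $\rho\|v\|$.

**Lemma 2.** *If $U\le\rho/4$, then for all $z\in[0,1]^n$ and $v\in\mathbb R^n$,*
$$
\varphi(z,u+v)-f^\star\ge\frac\rho4\|v\|-7\rho\|Av\|+\frac14\sum_{j>k}z_j-\sum_{i\le k}\min\{1-z_i,t_i^2\}. \tag{6}
$$
*In particular, with $J(z)=\{i\le k:z_i=0\}$,*
$$
h(z)-f^\star\ge\frac\rho4\|u_{J(z)}\|+\frac14\sum_{j>k}z_j-\sum_{i\le k}\min\{1-z_i,t_i^2\}. \tag{7}
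$$

*Proof.* Let $y=u+v$. For a decoy, $z_j+v_j^2/z_j\ge z_j/4+\sqrt3|v_j|$. For $i\le k$, the term $z_i+y_i^2/z_i$ is at least $z_i+y_i^2$ and at least $\psi(y_i)$. Taking tangents at $u_i$ gives
$$
z_i+y_i^2/z_i\ge1+a_i^2-\min\{1-z_i,t_i^2\}-2\max\{1,a_i\}|v_i| .
$$
After summation and Cauchy–Schwarz, the terms involving $v$ total at least
$$
\sqrt3\|v\|_1-\big((2+\sqrt3)\sqrt k+2U\big)\|v\| .
$$
Now (G1), $\sqrt k\le\rho/40$ and $U\le\rho/4$ give (6). For (7), note that a feasible $y$ of finite cost has $Av=0$ and vanishes on $J(z)$. ∎

**Lemma 3.** *Let $\omega$ be a unit vector, and for $z\in[0,1]^n$ put $\Gamma(z)=\sum_jz_jA_jA_j^\top$.*

*(a) If $\Gamma(z)\succeq\lambda\omega\omega^\top$ with $\lambda>0$, then some $w$ satisfies $Aw=\omega$ and $\sum_jw_j^2/z_j\le1/\lambda$.*

*(b) If $z(\mathcal W(\omega,\nu))\ge\ell$ for all $\nu\perp\omega$, then $\Gamma(z)\succeq(\ell/\rho^2)\omega\omega^\top$.*

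*(c) Let $v$ be supported on $[k]$ with $\rho\|v\|\le M$, and let $E$ be a set of at most $M$ decoys. There are $z\in[0,1]^n$ and $w$, both supported on the decoys outside $E$, with $Aw=Av$ and $\varphi(z,w)\le20\rho\|v\|$.*

*Proof.* (a) The vector $\omega$ is orthogonal to $\ker\Gamma$, so $\omega=\Gamma\nu$ for some $\nu$. Set $w_j=z_jA_j^\top\nu$. Then $Aw=\omega$ and $\sum_jw_j^2/z_j=\nu^\top\Gamma\nu=\omega^\top\nu$. This number is at least $\lambda(\omega^\top\nu)^2$, hence at most $1/\lambda$.

(b) Up to sign, every vector has the form $s\omega+\nu$ with $s\ge0$ and $\nu\perp\omega$. Its inner product with each column in $\mathcal W(\omega,\nu)$ is at least $s/\rho$.

(c) Assume $v\ne0$, and put $\omega=Av/\|Av\|$ and $\ell=2\rho\|v\|/5$. Let $z_j=\ell/M$ on $\mathcal Q(\omega)\setminus(E\cup[k])$ and $z_j=0$ elsewhere. By (G3), the hypothesis of (b) holds and $\sum_jz_j\le25\ell$. By (a) and (G2), a suitable $w$ has $\varphi(z,w)\le25\ell+4\rho^2\|v\|^2/\ell=20\rho\|v\|$. ∎

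## 4 Lower Bounds

The results of this section hold for every $\gamma>0$. They also apply to any weaker node bound, including the $\ell_1$ bound implemented in [1, Section 5.1.1].

### 4.1 Variable Branching

A tree must keep branching as long as the savings on its free coordinates exceed the cost of replacing its deleted coordinates by decoys.

**Theorem 4.** $T(\gamma)\ge2^{\lfloor H/500\rfloor}$.

*Proof.* Assume $H>0$, let $i$ attain the maximum in (3), and put $q=\lfloor H/500\rfloor$. Given a binary string of length $q$, walk down the tree. At a node branching on an index in $\{i+1,\dots,k\}$, set that variable to one. At any other node, use the next bit of the string. Stop when the string is exhausted.

Consider a node on this walk, and let $J\subseteq[i]$ be its support indices fixed to zero. Take $y=u-u_J$ on $[k]$, with $z_j=\min\{1,a_j\}$ on the free support indices. Since
$$
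\rho\|u_J\|\le\rho a_i\sqrt q\le g_i/\sqrt{500}\le M,
$$
Lemma 3(c) supplies $Au_J$ using free decoys. Each bit consumed either forfeits a saving $t_j^2\le1$ or fixes a decoy at cost at most one. The node bound is therefore at most
$$
f^\star-g_i+q+20g_i/\sqrt{500}<f^\star .
$$
So the walk meets no leaf. The $2^q$ strings lead into disjoint subtrees. ∎

### 4.2 Arbitrary Disjunctions

A convex cover has no paths to follow. We instead examine the centroid of its largest member.

**Lemma 5.** *Let $N$ convex sets cover $\{0,1\}^n$, let $\Lambda=\log N$, and let $p\in[0,1]^n$. One of the sets contains a point $\bar z\in[0,1]^n$ that agrees with $p$ wherever $p_j\in\{0,1\}$ and satisfies*
$$
\|\bar z-p\|^2\le\Lambda/2,\qquad \tfrac12p(R)-\Lambda\le\bar z(R)\le2p(R)+\Lambda\quad\text{for all }R\subseteq[n].
$$

*Proof.* Let $Z$ have independent Bernoulli coordinates with mean $p$. Some set $\mathcal P$ has probability at least $1/N$. Put $\bar z=\mathbb E[Z\mid Z\in\mathcal P]\in\mathcal P$. By Jensen's inequality, every vector $\sigma$ satisfies
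$$
\sigma^\top\bar z\le\Lambda+\log\mathbb Ee^{\sigma^\top Z}.
$$
Hoeffding's lemma bounds the last term by $\sigma^\top p+\|\sigma\|^2/8$, and $\sigma=4(\bar z-p)$ gives the first claim. The last term is also at most $\sum_jp_j(e^{\sigma_j}-1)$, and $\sigma=\pm\mathbf 1_R$ gives the second. ∎

**Theorem 6.** $\log N(\gamma)\ge10^{-6}H/L$.

*Proof.* Assume $H>0$, let $i$ attain the maximum in (3), and write $g=g_i$. Suppose a cover by pruned sets has $\Lambda<10^{-6}H/L$. Then
$$
\Lambda\le10^{-6}g,\qquad ma_i^2\Lambda\le10^{-6}g^2 .
$$
Apply Lemma 5 with $p_j=1-t_j/4$ for $j\le i$, with $p_j=1$ for $i<j\le k$, and with $p_j=g/(64n)$ on the decoys. Put $\delta_j=1-\bar z_j$ and $B=\{j\le i:\delta_j>1/2\}$. On $B$ we have $|\bar z_j-p_j|\ge1/4$, so $|B|\le8\Lambda$.

Take $y=u-u_B$ on $[k]$. Each coordinate $j\le i$ then costs at most $1+a_j^2-(t_j\delta_j-2\delta_j^2)$. This is immediate on $B$, and also when $a_j\ge1$, since then $\delta_j=0$. Otherwise it follows from $1/(1-\delta)\le1+\delta+2\delta^2$ for $\delta\le1/2$. The total saving is at least
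$$
\sum_{j\le i}(t_j\delta_j-2\delta_j^2)=\frac g8-2\sum_{j\le i}\Big(\delta_j-\frac{t_j}4\Big)^2\ge\frac g8-\Lambda .
$$

The decoys have total $\bar z$-mass at most $g/32+\Lambda$. Each index set in (G4) contains at least $n/11$ decoys, whose mass is at least $g/1408-\Lambda\ge g/1500$. Hence
$$
\sum_{j>k}\bar z_jA_jA_j^\top\succeq\frac g{1500m}I .
$$
By Lemma 3(a) and (G2), the decoys supply $Au_B$ at quadratic cost at most $(1500m/g)\cdot32\Lambda a_i^2\le0.048g$. Thus
$$
h(\bar z)-f^\star\le-g/8+g/32+2\Lambda+0.048g<0,
$$
although $\bar z$ lies in a pruned set. ∎

### 4.3 Branching on Decoys

When a cheaper vector lies close to $u$, fixing the whole support is not enough. The certificate must then enumerate decoys, and both lower bounds improve.

**Theorem 7.** *Suppose $0<\Delta\le k$ and some $y^0$ supported on $[k]$ satisfies*
$$
\|y^0\|_0+\|y^0\|^2\le f^\star-\Delta,\qquad 200\rho\|u-y^0\|\le\Delta. \tag{8}
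$$
*Then*
$$
T(\gamma)\ge\binom M{\lfloor\Delta/4\rfloor},\qquad\log N(\gamma)\ge\Delta/400 .
$$
*Both bounds remain valid if the pruning threshold is lowered to $f^\star-\Delta/2$.*

*Proof.* Put $v=u-y^0$, which is nonzero, and let $z^0$ be the indicator of the support of $y^0$.

For the first bound, take a binary string of length $M$ with $\lfloor\Delta/4\rfloor$ ones. Walk down the tree, following $z^0$ on $[k]$ and the string on the decoys, until the string is exhausted. By Lemma 3(c), every node on the walk has bound at most
$$
f^\star-\Delta+\Delta/4+\Delta/10<f^\star-\Delta/2. \tag{9}
$$
No walk meets a leaf, and different strings lead into disjoint subtrees.

For the second bound, put $\ell=\Delta/200$ and $\omega=Av/\|Av\|$, and suppose $\Lambda=\log N<\ell/2$. Apply Lemma 5 with $p=z^0$ on $[k]$, with $p_j=\ell/M$ on the decoys in $\mathcal Q(\omega)$, and with $p_j=0$ elsewhere. By (G3), the decoys have total $\bar z$-mass at most $51\ell$, and the decoys in each $\mathcal W(\omega,\nu)$ have mass at least $\ell/2$. By Lemma 3(a,b), they supply $Av$ at quadratic cost at most $8\rho^2\|v\|^2/\ell\le8\ell$. Hence $h(\bar z)\le f^\star-\Delta+59\ell<f^\star-\Delta/2$, a contradiction. ∎

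**Remark 1.** We use two instances of (8).

1. If $200\rho a_j\le\sqrt j$, take $y^0=u-u_{[j]}$ and $\Delta=j$.
2. If $U\ge200\rho$, take $y^0=(1-k/U^2)u$ and $\Delta=k$.

The second shows that very strong regularization cannot give a short certificate for any signal.

### 4.4 Positive Semidefinite Node Bounds

The first-level relaxation of [1, Section 4.2] maximizes $\lambda$ subject to an identity
$$
\sum_iz_i+\|y\|^2-\lambda=s_0(z,y)-s_1\|A(y-u)\|^2+\sum_i\mu_i(y_iz_i-y_i)+\sum_i\mu_i'(z_i^2-z_i). \tag{10}
$$
Here $s_0$ is a quadratic sum of squares, $s_1\ge0$ and $\mu_i,\mu'_i\in\mathbb R$. At a node we first substitute the fixed variables, including $y_i=0$ on the set $\mathcal I_0$ of indices fixed to zero.

**Theorem 8.** *The lower bound on trees in Theorem 7 holds when the node bounds are computed by (10).*

*Proof.* Take a node on one of the walks in that proof, and let $(z,y)$ be the point giving (9). Its fractional coordinates form a set $F$ of decoys, and $\sum_{j\in F}y_j^2/z_j\le\Delta/10$.

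Fix $j\in F$. Since $|\mathcal I_0|\le M+k$, Lemma 3(b) applies with $\ell=M$ to unit weights outside $\mathcal I_0\cup\{j\}$. So $A_j$ is a combination of those columns, with coefficients of squared norm at most $4\rho^2/M\le1$. This gives $v^j\in\ker A$ that vanishes on $\mathcal I_0$ and has $v^j_j=1$ and $\|v^j\|^2\le2$.

Let $Z$ have independent Bernoulli coordinates with mean $z$, and put
$$
Y=y+\sum_{j\in F}y_j(Z_j/z_j-1)v^j .
$$
Then $AY=Au$, the node's substitutions are respected, and $\mathbb E[Y_iZ_i]=y_i=\mathbb EY_i$ for every $i$. Evaluating (10) at $(Z,Y)$ and taking expectations gives
$$
\lambda\le\sum_iz_i+\|y\|^2+2\sum_{j\in F}y_j^2\Big(\frac1{z_j}-1\Big)\le\varphi(z,y)+\frac\Delta{10}\le f^\star-0.55\Delta .
$$
So the same nodes remain unpruned. ∎

## 5 Branch-and-Bound

In this section we assume $\gamma\ge\gamma^\star$ and construct small certificates.

### 5.1 A Branching Order

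The point $y=u$, with $z_i=\min\{1,a_i\}$ on the support and zero elsewhere, has cost $f^\star-g_k$. By (6), every feasible $y\ne u$ costs more. Hence the root relaxation returns $x^\star$, and the following algorithm needs only $A$, $b$ and $\gamma$.

**Algorithm 1.**

1. Solve the root relaxation and take its solution as the incumbent.
2. List the indices with fractional $z_i$ by decreasing $z_i$, followed by the indices with $z_i=0$ in any order.
3. At each unpruned node, branch on the first free index in the list.

**Theorem 9.** *Algorithm 1 ends with all leaves pruned, so $x^\star$ is optimal for (1). Its tree shows that*
$$
\log T(\gamma)\le C(H+1)\log\frac n{H+1}.
$$
*If $\rho a_i\ge4i$ for all $i\le k$, the tree has at most $k+1$ leaves. If $a_1\ge1$, it consists of the root.*

*Proof.* Call a step *exceptional* if it fixes a support variable to zero or a decoy to one. Consider a path that fixes the support indices $i_1>\dots>i_D$ to zero.

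Suppose $D\ge2$, and put $q=\lfloor D/2\rfloor$ and $i=i_q$. Then $i>q$. The node created by the $q$th deletion is not pruned, so (7) gives
$$
\rho a_i\sqrt q<4(q+g_i). \tag{11}
$$
If $a_i\le1/2$, then $g_i\ge i/4>q/4$. If $a_i>1/2$, the left side of (11) is at least $20q$, so $g_i>4q$. In both cases $q\le4g_i$, and (11) yields $q\le400(g_i/(\rho a_i))^2$. Hence $q\le400H$, and always $D\le800H+1$.

Once the fractional support indices are all fixed, the last sum in (7) is at most $D$. A node with $4D$ decoys fixed to one is therefore pruned. This includes the case $D=0$.

If the list is exhausted with $D\ge1$, a feasible $y$ would make $y-u$ a nonzero $5k$-sparse vector in $\ker A$. This contradicts (G2), so that node is pruned too.

Every path thus has at most $5D\le4000(H+1)$ exceptional steps. These steps determine the leaf, and (5) with $x=H+1$ gives the first bound.

If $\rho a_i\ge4i$ for all $i$, then $\rho a_i/4\ge1+g_{i-1}$, so (7) prunes every first deletion. If $a_1\ge1$, then (7) prunes the root. ∎

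### 5.2 A Smaller Convex Cover

When the magnitudes grow at least linearly, general convex sets remove the logarithmic factor from the exponent.

**Theorem 10.** *If $\beta\ge1$ and $\rho a_i\ge4i/\sqrt\beta$ for all $i\le k$, then $\log N(\gamma)\le C(\beta+\log n)$.*

*Proof.* Put $d(z)=\sum_{i\le k}(1-z_i)$. By (7),
$$
h(z)-f^\star\ge\Big(\frac1\beta\sum_{i\in J(z)}i^2\Big)^{1/2}+\frac14\sum_{j>k}z_j-d(z). \tag{12}
$$
The convex set $\{z:\sum_{j>k}z_j\ge4d(z)\}$ is therefore pruned. It remains to cover the binary points for which $J=J(z)$ has size $d\ge1$ and fewer than $4d$ decoys equal one.

Let $s=\lceil16\beta\rceil$. For $r\ge0$ put $B_r=\{i\le k:rs<i\le(r+1)s\}$ and $d_r=|J\cap B_r|$.

*Case 1: $d_r\ge d^2/(16sr^2)$ for some $r\ge1$.* Then $\sum_{i\in J\cap B_r}i^2\ge\beta d^2$. By (12), the convex set
$$
\{z':z'=0\text{ on }J\cap B_r,\ d(z')\le d\}
$$
is pruned, and it contains $z$. There are at most $k^22^s$ such sets.

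*Case 2: there is no such $r$.* Then
$$
d\le s+\int_0^\infty\min\Big\{s,\frac{d^2}{16sr^2}\Big\}\,dr=s+\frac d2 .
$$
So $d\le2s$, and $d_r\le s/(4r^2)$ for $r\ge1$. By (5), the number of possible sets $J$ is at most
$$
2^s\prod_{r\ge1}(4er^2)^{s/(4r^2)}\le e^{Cs}.
$$

Fix one such $J$. Put $\sigma=u+d\,u_J/(2\|u_J\|^2)$ and $K=1+\sqrt{\beta/d}$. Since $\sum_{i\in J}i^2\ge d^3/3$ and $U\le\rho/4$, we have $\|\sigma\|\le K\rho/4$.

By (G1), every $v\in\ker A$ has $\sum_{j>k}|v_j|\ge\rho\|v\|/4$, and hence $|\sigma^\top v|\le K\sum_{j>k}|v_j|$. By the Hahn–Banach theorem, the decoy entries of $\sigma$ can be replaced by numbers in $[-K,K]$ so that the result is orthogonal to $\ker A$. In other words, some $\nu_0$ satisfies
$$
A_i^\top\nu_0=\sigma_i\quad(i\le k),\qquad|A_j^\top\nu_0|\le K\quad(j>k).
$$

Let $\Pi$ project onto the orthogonal complement of $A_1,\dots,A_k$. Put $\nu=\nu_0+K\Pi\zeta$, where $\zeta$ is now a standard Gaussian vector. Let $\mathcal P_\nu$ be the face on which $z'=0$ on $J$, $z'=1$ on $[k]\setminus J$, and $z'_j=0$ for every decoy with $|A_j^\top\nu|>1$.

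This face is pruned. Indeed, $y_i^2/z_i'\ge2(A_i^\top\nu)y_i-(A_i^\top\nu)^2z_i'$, so on $\mathcal P_\nu$
$$
h(z')\ge2\sigma^\top u+\sum_iz_i'\big(1-(A_i^\top\nu)^2\big)\ge2U^2+d+\sum_{i\in[k]\setminus J}(1-a_i^2)\ge f^\star .
$$

Now fix a set $R$ of fewer than $4d$ decoys. The vector $(A_j^\top\nu)_{j\in R}$ is Gaussian with mean in $[-K,K]^R$. By (G2) on $[k]\cup R$, its covariance has all eigenvalues in $[K^2/4,4K^2]$. Its density on $[-1,1]^R$ is therefore at least $(8\pi K^2)^{-|R|/2}e^{-8|R|}$. So the binary point determined by $J$ and $R$ lies in $\mathcal P_\nu$ with probability at least
$$
(c/K)^{4d}\ge\exp\big(-Cd-4\sqrt{\beta d}\big)\ge e^{-Cs}.
$$
There are at most $n^{8s}$ sets $R$. By a union bound, $\lceil e^{Cs}(8s\log n+1)\rceil$ independent copies of $\mathcal P_\nu$ cover all of these points with positive probability. Summing over $J$ and adding the earlier sets proves the theorem. ∎

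## 6 Results for Signal Models

We now evaluate the bounds on specific signals. Constants in this section may depend on the parameters $\theta$ and $\alpha$ below.

### 6.1 Gaussian Amplitudes

For $0<\theta\le1/12$, call $x^\star$ *$\theta$-regular* if
$$
\frac{a_i}U\ge\frac{\theta i}{k^{3/2}}\quad(i\le k),\qquad\frac{a_i}U\le\frac i{\theta k^{3/2}}\quad(i\le k/2).
$$
This property does not depend on $\gamma$ or on the scale of $x^\star$.

**Lemma 11.** *A signal with i.i.d. centered Gaussian nonzero entries is $\theta$-regular with probability at least $1-C\theta-Ce^{-ck}$, where $c,C$ are absolute.*

*Proof.* Take unit variance. Except with probability $Ce^{-ck}$, the norm lies in $[\sqrt k/2,2\sqrt k]$ and at least half of the magnitudes are at most one.

The $i$th smallest magnitude is below $2\theta i/k$ with probability at most $\binom ki(2\theta i/k)^i\le(2e\theta)^i$.

If $i/(2\theta k)\le1$, the number of magnitudes below this level is binomial with mean at least $i/(3\theta)$. It is less than $i$ with probability at most $e^{-i/(24\theta)}$. Both series sum to $O(\theta)$. ∎

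Define
$$
\kappa=\kappa(\gamma)=\min\Big\{k,\ \frac{k^3\max\{\gamma,\gamma^\star\}}{\rho^2\|x^\star\|^2}\Big\}=\min\Big\{k,\ \frac{k^3}{\rho^2\min\{U,\rho/4\}^2}\Big\}.
$$

**Theorem 12.** *Let $x^\star$ be $\theta$-regular.*

*(a) For every $\gamma>0$ with $\kappa\ge C$,*
$$
\log T(\gamma)\ge c\kappa\log(n/\kappa),\qquad\log N(\gamma)\ge c\kappa .
$$
*These bounds allow an additive optimality tolerance $c\kappa$. The first also holds with the semidefinite node bounds (10).*

*(b) For every $\gamma\ge\gamma^\star$,*
$$
\log T(\gamma)\le C(\kappa+1)\log\frac n{\kappa+1}.
$$
*Moreover, $\log N(\gamma)\le C(\kappa+\log n)$ if $\kappa<k$, and $T(\gamma)\le k+1$ if $\kappa\le\theta^2/16$.*

*Proof.* (a) If $U\ge200\rho$, Remark 1 gives (8) with $\Delta=k$. Otherwise $\kappa\le800^2k^3/(\rho U)^2$. For $j=\lfloor(\theta/160000)^2\kappa\rfloor$, regularity then gives
$$
200\rho a_j\le\frac{160000\,j}{\theta\sqrt\kappa}\le\sqrt j,
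$$
so (8) holds with $\Delta=j$. In both cases $r=\lfloor\Delta/4\rfloor$ lies between $c\kappa$ and $k$. Since $M\ge m^{2/3}n^{1/3}$, we have $\binom Mr\ge(n/r)^{r/3}$. Apply Theorems 7 and 8.

(b) Regularity and $g_i\le i$ give $H\le\kappa/\theta^2$. If $\kappa<k$, regularity also gives $\rho a_i\ge\theta i/\sqrt\kappa$. Apply Theorem 9, and Theorem 10 with $\beta=\max\{1,16\kappa/\theta^2\}$. ∎

The least value of $\kappa(\gamma)$ is $16k^3/\rho^4<k$, attained at $\gamma^\star$. At this value $n/k\le n/\kappa\le(n/k)^3$. Thus Theorem 12 and Lemma 11 prove (4).

**Remark 2.** By (G2), the observable choice $\gamma=64\|b\|^2\log(n/m)/m$ lies in $[\gamma^\star,16\gamma^\star]$. It therefore attains both orders in (4).

### 6.2 Sensitivity to the Amplitude Profile

Other amplitude profiles lead to other exponents.

**Theorem 13.** *Let $|x_i^\star|$ be proportional to $i^\alpha$ for $i\le k$, where $\alpha>0$. Put $r=\rho^2/k$ and*
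$$
H_\alpha=\begin{cases}k\,r^{-1-1/\alpha},&\alpha\le1,\\ k\,r^{-2/(2\alpha-1)},&\alpha\ge1.\end{cases}
$$
*Then $cH_\alpha-C\le\min_\gamma\log T(\gamma)\le C(H_\alpha+1)\log n$.*

*Proof.* First let $\rho/4\le U\le200\rho$, and write $s=i/k$. Then $a_i\asymp\sqrt r\,s^\alpha$. If $H>0$, the maximum in (3) is attained where $a_i<1$, that is, at some $s\le Cr^{-1/(2\alpha)}$. Also $g_i\le i$ always, and $g_i\ge i/4$ when $s\le cr^{-1/(2\alpha)}$.

Replacing $g_i$ by $i$ turns the $i$th term of (3), up to constants, into
$$
k\min\{s,\ s^{2-2\alpha}/r^2\}.
$$
For $\alpha\le1$ this is nondecreasing, and it has order $H_\alpha$ at $s\asymp r^{-1/(2\alpha)}$. For $\alpha\ge1$ its maximum is $H_\alpha$, attained at $s=r^{-2/(2\alpha-1)}\le r^{-1/(2\alpha)}$. After rounding $i$, we get $H+1\asymp H_\alpha+1$.

Theorem 9 at $\gamma^\star$ gives the upper bound. Since $H$ is nonincreasing in $U$, Theorem 4 gives the lower bound for all $U\le200\rho$. For larger $U$, Theorem 7 and Remark 1 give $\log T\ge k/400\ge H_\alpha/400$. ∎

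The exponent $H_\alpha$ falls to order one at $m\asymp k^{1+\alpha/(1+\alpha)}L$ when $\alpha\le1$, and at $m\asymp k^{\alpha+1/2}L$ when $\alpha\ge1$. Every power of $k$ above one occurs for some profile.

### 6.3 Sensitivity to $\epsilon$

Now let $b$ be any vector with $\|b-Ax^\star\|^2\le\epsilon$. The signal need not be optimal. We therefore call a set pruned when $h$ is at least the optimal value $f^{\rm opt}\le f^\star$ of (1) on it. Put $\xi=\rho\sqrt{\epsilon/\gamma}$.

**Theorem 14.** *Let $x^\star$ be $\theta$-regular, and suppose $\gamma\ge\gamma^\star$, $C\le\kappa<k$ and $\xi\le c\kappa$. Then $\log T(\gamma)\asymp\kappa\log(n/\kappa)$ and $\log N(\gamma)\ge c\kappa$.*

*Proof.* Put $\beta=16\kappa/\theta^2$, so that $\rho a_i\ge4i/\sqrt\beta$. A feasible $y=u+v$ has $\rho\|Av\|\le2\xi$. By (6), inequality (7) holds with $14\xi$ subtracted from its right side.

Take an optimal binary $z$ and its minimizer $u+v$, and let $d=|J(z)|$. Since $h(z)\le f^\star$, at most $4d+56\xi$ decoys equal one. Hence $v$ is $6k$-sparse, and (G2) gives
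$$
\sqrt{d^3/(3\beta)}\le\tfrac\rho4\|u_{J(z)}\|\le\tfrac\rho4\|v\|\le\xi .
$$
Therefore $f^{\rm opt}\ge f^\star-(3\beta\xi^2)^{1/3}-14\xi$. For small $c$ this is at least $f^\star-\Delta/2$, with $\Delta$ as in the proof of Theorem 12. The feasible set contains $\{x:Ax=Ax^\star\}$, so $h$ is no larger than in the noiseless problem. Theorem 7 now gives both lower bounds.

For the upper bound, branch in the order $k,k-1,\dots,1,k+1,\dots,n$, stopping at pruned nodes. A fully fixed node is always pruned. In the notation of Theorem 9, inequality (11) becomes
$$
i\sqrt{q/\beta}<q+i+14\xi,\qquad i>q .
$$
Hence $q\le\max\{9\beta,14\xi\}$ and $D\le C\kappa$. A path fixes at most $4(D+14\xi)+1$ decoys to one, so it has $O(\kappa)$ exceptional steps. Apply (5) with $x=\kappa$. ∎

At $\gamma^\star$ the noise condition reads $\sqrt\epsilon\le c(k/\rho^2)^3\|x^\star\|$. When $m\asymp kL$, it permits a constant signal-to-noise ratio.

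### 6.4 Summary of Findings

Theorem 1 of [1] guarantees that regularization preserves the sparsest solution when $\gamma\ge\|x^\star\|^2$. The table compares the value $\gamma=\|x^\star\|^2$ with $\gamma^\star$ for noiseless regular signals, using Theorems 9 and 12.

| Measurements | $\log T(\gamma^\star)$ | $\log T(\lVert x^\star\rVert^2)$ |
|---|---|---|
| $C_0kL\le m\le ck^{3/2}L$ | $\asymp(k^3L^2/m^2)\log(n/k)$ | $\asymp k\log(n/k)$ |
| $Ck^{3/2}L\le m\le k^2L$ | $\le\log(k+1)$ | $\asymp k\log(n/k)$ |
| $k^2L\le m\le ck^3L$ | $\le\log(k+1)$ | $\asymp(k^3L/m)\log n$ |
| $m\ge Ck^3L$ | $0$ | $\le\log(k+1)$ |

In the second row, $x^\star$ is optimal for both parameters. One admits a tree of linear size, while the other forces a fixed power of exhaustive search.

## 7 Conclusion

In the Gaussian model, the cost of certifying a solution of (1) is governed by the small entries of the signal through the quantity $H$. For Gaussian amplitudes we determined the smallest tree and the smallest convex cover up to constants in the exponent, and gave a regularization parameter that attains both.

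Our constants are large, so the results describe growth rates and do not predict running times at the sizes tested in [1]. For arbitrary signals, logarithmic gaps remain in the exponent. The lower bounds concern the problem on all $n$ columns, and they do not cover additional inequalities that strengthen the formulation. We leave open whether the most fractional branching rule of [1] matches Algorithm 1, and whether a tree of split disjunctions can match the cover of Theorem 10.

## References

[1] D. Bertsimas, N. Johnson. Compressed sensing: a discrete optimization approach. arXiv:2306.04647 (2023).

[2] O. Günlük, J. Linderoth. Perspective reformulation and applications. In *Mixed Integer Nonlinear Programming*, Springer (2012).

[3] D. Bertsimas, B. Van Parys. Sparse high-dimensional regression: exact scalable algorithms and phase transitions. *Ann. Statist.* 48 (2020).

[4] M. Pilanci, M. J. Wainwright, L. El Ghaoui. Sparse learning via Boolean relaxations. *Math. Program.* 151 (2015).

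[5] H. Dong, K. Chen, J. Linderoth. Regularization vs. relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083 (2015).

[6] H. Dong. On the exact recovery of sparse signals via conic relaxations. arXiv:1603.04572 (2016).

[7] A. Atamtürk, A. Gómez. Rank-one convexification for sparse regression. arXiv:1901.10334 (2019).

[8] D. Cifuentes, Z. Li. Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215 (2026).

[9] H. Hazimeh, R. Mazumder, A. Saab. Sparse regression at scale: branch-and-bound rooted in first-order optimization. arXiv:2004.06152 (2020).

[10] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Math. Program.* 6 (1974).

[11] V. Chvátal. Hard knapsack problems. *Oper. Res.* 28 (1980).

[12] D. Dadush, S. Tiwari. On the complexity of branching proofs. *Computational Complexity Conference* (2020).

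[13] S. S. Dey, Y. Dubey, M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807 (2021).

[14] M. Gläser, M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. Optimization Online (2023).

[15] S. S. Dey, Y. Dubey, M. Molinaro. Branch-and-bound solves random binary IPs in polytime. *SODA* (2021).

[16] A. Garnaev, E. Gluskin. On widths of the Euclidean ball. *Soviet Math. Dokl.* 30 (1984).

[17] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10 (2010).

[18] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16 (1996).

[19] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317 (1988).

[20] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28 (2008).

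[21] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9 (2005).
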